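\documentclass[12pt]{article}
\usepackage{times}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\MAX}{\textnormal{\textsc{max}}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\title{Shallow, Quantized, Lipschitz ReLU Networks\\ Cannot Approximate Maxpooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

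\begin{document}
\maketitle

\begin{abstract}
Max pooling is often replaced by linear maps and ReLU activations, and it is natural to ask what is lost. Known depth lower bounds for networks with integer weights concern exact computation of the maximum, and they fail once any error is allowed. We prove a depth lower bound for approximation that holds at unlimited width. Fix a depth, a grid $Q^{-1}\bbZ$ for the weights, and a bound on the Lipschitz constant of the function computed. Then, for all large $d$, no such ReLU network approximates the maximum on $[0,1]^d$ in the uniform norm better than the constant $1/2$ does. For integer weights and any fixed Lipschitz bound of at least one, the depth needed to beat this constant is $\Theta(\log d)$, the same order as for exact computation.

All three restrictions are needed: lifting any one of them makes the error arbitrarily small. The proof shows that a compactly supported piecewise linear function with small integer gradients must contain, modulo a prime, the singularity of an exact maximum of many variables.
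\end{abstract}

\section{Introduction}

Early convolutional image classifiers relied heavily on max pooling. Many later ones use strided convolutions and ReLUs in its place \citep{Springenberg2015}. \citet{Matoba2022} asked whether anything is given up in this exchange. They measured a replacement by its uniform error on the unit cube, and analyzed linear combinations of maxima over smaller pools. They restricted the form of the approximation because general wide networks are universal approximators. They also reported experiments in which networks without max pooling were less robust to adversarial perturbations.

In this paper we prove an impossibility theorem in their error metric, for ReLU networks of any width and any pattern of connections. It rests on the link with robustness. The maximum is $1$-Lipschitz however large the pool is, and a faithful replacement should not amplify perturbations without bound either. We show that a replacement of bounded depth, with fixed-point weights of bounded precision, has to do so. If its Lipschitz constant stays bounded, then on large pools its error is no better than that of a constant. With integer weights, the tournament of pairwise maxima has the optimal order of depth among all replacements with a bounded Lipschitz constant, even those that are allowed an error of $0.49$.

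The result is asymptotic in the pool size. Its constants are very large, and it makes no prediction about the small windows of an image classifier. It identifies three resources, namely depth, precision and sensitivity to the input, of which at least one must grow with the pool. We give explicit networks showing that any one of the three is enough.

\subsection{Notation}

We write $\MAX(x)=\max_i x_i$ for $x\in\bbR^d$, $e_j$ for the $j$th coordinate vector, and $\chi_A$ for the indicator of a set $A$. The support of a subspace of $\bbR^d$ is the set of coordinates on which some vector in it is nonzero.

A \emph{network with $L\ge1$ hidden layers} is a map $T_L\circ\relu\circ\cdots\circ\relu\circ T_0$ with affine $T_i$. Its \emph{weights} are the entries of the linear parts of the $T_i$. It has \emph{precision} $Q$, a positive integer, if all weights lie in $Q^{-1}\bbZ$, and it is an \emph{integer network} if $Q=1$. Widths and magnitudes of weights are unrestricted, and biases are arbitrary real numbers. The \emph{gradients} of a piecewise linear function are those of its full-dimensional pieces.

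\section{The complexity of max pooling operations}

This section reviews what is known, and shows that small uniform error alone is cheap to obtain.

\subsection{Max pooling and depth}

Pairwise maxima compute $\MAX$ with $\lceil\log_2d\rceil$ hidden layers and integer weights \citep{Arora2018}. \citet{Hertrich2023} conjectured that this depth is necessary. \citet{Haase2023} proved the conjecture for integer networks, using the parity of volumes of lattice polytopes. \citet{Averkov2025} proved a lower bound of $\lceil\log_pd\rceil$ for weights in $\bbZ[1/Q]$, where $p$ is any prime not dividing $Q$. In general the conjecture is false \citep{Bakaev2025}, and two hidden layers with rational weights suffice for every $d$ \citep{Brunck2026,Zimmermann2026}. \citet{Cheng2026} studies the denominators that this requires.

All of these results are about exact computation. Lower bounds for approximating $\MAX$ have needed a restriction on the inside of the network. \citet{Safran2024} bound its width. \citet{BakaevYehudayoff2025} treat a monotone model built from Minkowski sums and convex hulls. \citet{Zhang2022}, following \citet{Anil2019}, bound the norm of every layer. Our Lipschitz hypothesis concerns only the map from input to output, so hidden neurons may have arbitrarily large slopes that cancel.

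\subsection{Approximating max using ReLU}

\citet{Safran2024} approximate $\MAX$ in $L_2$ with $O(d^2)$ neurons by penalizing each input that is exceeded by another. Their network can be far off near ties. One more layer removes this defect.

\begin{lemma}\label{lem:three}
For every positive integer $K$ there is an integer network $F$ with three hidden layers, $d^2+4d$ neurons and weights of magnitude at most $K$, such that $\MAX-1/K\le F\le\MAX$ on $[0,1]^d$.
\end{lemma}

\begin{proof}
Put $c_i=\relu\bigl(1-K\sum_{j\ne i}\relu(x_j-x_i)\bigr)$ and $s_i=c_1+\dots+c_i$, with $s_0=0$, and let
\[
F(x)=\sum_{i=1}^d\bigl(\relu(x_i-s_{i-1})-\relu(x_i-s_i)\bigr).
\]
Since $x_i=\relu(x_i)$ on the cube, the layers have widths $d^2$, $2d$ and $2d$. The $i$th term is the length of $[s_{i-1},s_i]\cap[0,x_i]$. The intervals $[s_{i-1},s_i]$ tile $[0,s_d]$, and $s_d\ge1$ because a largest input has $c_i=1$. Whenever the $i$th interval has positive length, $\MAX(x)-1/K<x_i\le\MAX(x)$. Both bounds follow.
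\end{proof}

Taking $K=2^d$ gives error $2^{-d}$ with quadratically many neurons. So the exponential cost that \citet{Matoba2022} found for this accuracy does not extend to general networks. The price is that $F$ is steep near ties. The next section shows that some such price has to be paid.

\section{A family of approximations to the max function}

\subsection{Depth, precision and sensitivity}

Let $\calN_d(L,Q,\Lambda)$ be the set of functions on $[0,1]^d$ that are computed by a network with $L$ hidden layers and precision $Q$, and that are $\Lambda$-Lipschitz on the cube for the Euclidean norm. A function that is $\Lambda$-Lipschitz for the $\ell_\infty$ norm meets the last condition as well. Put
\[
\err_d(L,Q,\Lambda)=\inf_{F\in\calN_d(L,Q,\Lambda)}\ \max_{x\in[0,1]^d}|F(x)-\MAX(x)|.
\]
The constant function $1/2$ shows that $\err_d\le1/2$. The error is small as soon as one of the three parameters may grow with $d$.

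\begin{lemma}\label{lem:upper}
For $d\ge2$ and every positive integer $K$,
\begin{align}
\err_d(\lceil\log_2d\rceil,\,1,\,1)&=0,\label{eq:deep}\\
\err_d(2,\,1,\,\sqrt d\,)&=0,\label{eq:steep}\\
\err_d(2,\,2^{(K+1)\lceil\log_2d\rceil},\,2)&\le1/K.\label{eq:precise}
\end{align}
\end{lemma}

The three constructions are in Appendix~\ref{app:upper}.

\subsection{An approximation bound}

Our main result is that when all three parameters are bounded, nothing improves on the constant.

\begin{theorem}\label{thm:main}
Let $L$ and $Q$ be positive integers, let $\Lambda>0$, and put $t=2\lceil\Lambda^2Q^{2L+2}\rceil$. If $\log_2d>(L+5)\,t^{t+1}$, then
\[
\err_d(L,Q,\Lambda)=1/2.
\]
\end{theorem}

For $Q=1$ the number $t$ does not depend on $L$. Together with \eqref{eq:deep}, this determines the order of the depth.

\begin{corollary}\label{cor:depth}
Fix $\Lambda\ge1$ and $0\le\epsilon<1/2$. The least number of hidden layers of an integer network that is $\Lambda$-Lipschitz and within $\epsilon$ of $\MAX$ on $[0,1]^d$ is $\Theta(\log d)$. The implied constants depend only on $\Lambda$.
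\end{corollary}

For fixed $Q\ge2$ and $\Lambda$, Theorem~\ref{thm:main} gives the weaker lower bound $\Omega(\log\log\log d)$. We deduce the theorem from a statement that does not mention the maximum.

\begin{theorem}\label{thm:bump}
Let $t\ge2$ be an integer, and let $G:(-1,1)^d\to\bbR$ be computed by an integer network with $L$ hidden layers. Suppose that $G$ is not identically zero, that its support is a compact subset of $(-1,1)^d$, and that all its gradients have $\ell_1$ norm at most $t/2$. Then $\log_2d\le(L+3)\,t^{t+1}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $F\in\calN_d(L,Q,\Lambda)$ has error less than $1/2$. Then $F(0)<1/2$, and $F(x)>1/2$ whenever some $x_i=1$. Hence
\[
G(x)=\relu\Bigl(Q^{L+1}\bigl(\tfrac12-F(|x_1|,\dots,|x_d|)\bigr)\Bigr)
\]
is positive at the origin and vanishes near the boundary of $[-1,1]^d$. Multiplying every weight of $F$ by $Q$, and rescaling the biases, gives an integer network for $Q^{L+1}F$. So $G$ is an integer network with $L+2$ hidden layers. Each of its gradients $u$ on $(-1,1)^d$ is an integer vector, and therefore $\|u\|_1\le\|u\|_2^2\le\Lambda^2Q^{2L+2}\le t/2$. Theorem~\ref{thm:bump} gives $\log_2d\le(L+5)t^{t+1}$, a contradiction.
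\end{proof}

\section{The complexity of $\calN_d(L,Q,\Lambda)$}\label{sec:complexity}

Why should a shallow integer network be unable to form a gentle bump? We look at a corner of the bump and show that the corner of an exact maximum can be extracted from it. This requires a way of recording corners, for which we use the iterated jumps of \citet{Varchenko1987}.

Call a function \emph{integral} if it is continuous, positively homogeneous and piecewise linear, with finitely many gradients, all of them integer vectors. Integer networks without biases compute integral functions.

\begin{definition}[Step functions]
A \emph{step function} on a rational subspace $V\subseteq\bbR^d$ is a locally constant map, with values in an abelian group, on the complement of finitely many rational linear hyperplanes of $V$. Two step functions are identified if they agree off finitely many such hyperplanes. For a rational hyperplane $H\subset V$ and $b\in V\setminus H$, the \emph{jump} of $\omega$ across $H$ is the step function on $H$ given by $\partial_H\omega(y)=\omega(y+\delta b)-\omega(y-\delta b)$ for small $\delta>0$.
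\end{definition}

\begin{definition}[Residues]
A \emph{flag} $N$ is a chain of rational subspaces $0=N_0\subset N_1\subset\dots\subset N_d=\bbR^d$ with $\dim N_i=i$. Choose $b_i\in N_{i-1}^\perp\setminus N_i^\perp$. The \emph{residue} along $N$ of a step function $\omega$ on $\bbR^d$ is
\begin{equation}\label{eq:res}
\res_N\omega=\sum_{\varepsilon\in\{\pm1\}^d}\varepsilon_1\cdots\varepsilon_d\;
\omega\Bigl(\sum_{i=1}^d\varepsilon_i\delta^{d-i}b_i\Bigr)\qquad\text{for small }\delta>0.
\end{equation}
\end{definition}

If $w\in N_i\setminus N_{i-1}$, then the inner product of $w$ with the point in \eqref{eq:res} has the sign of $\varepsilon_i\,w\cdot b_i$. So the residue is well defined, and the choice of the $b_i$ affects only its sign. It is obtained by taking the jump across $N_1^\perp$, then the jump of that across $N_2^\perp$, and so on down to the origin.

\begin{lemma}\label{lem:res}
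Let $\omega$ be a step function on $\bbR^d$.
\begin{enumerate}
\item[(a)] Fix $0<i<d$ and all spaces of a flag except $N_i$. With suitable signs, the residues for the various choices of $N_i$ sum to zero. In particular, if one of them is nonzero, then so is another.
\item[(b)] Suppose that $\omega$ is locally constant off the hyperplanes $w^\perp$, with $w$ in a finite set $E$. If $\res_N\omega\ne0$, then each $N_i\setminus N_{i-1}$ contains a vector of $E$.
\item[(c)] If $g$ is integral, then $\res_N\nabla g$ is an integer vector in $N_1$.
\item[(d)] If $\omega\ne0$ is supported in a closed convex cone containing no line, then some residue of $\omega$ is nonzero.
\end{enumerate}
\end{lemma}

The model corner is that of $m_n(x)=\max(0,x_1,\dots,x_n)$.

\begin{definition}[Imitating the maximum]
Let $p$ be a prime. An integral function $h$ on $\bbR^n$ \emph{imitates $m_n$ modulo $p$} if there is an integer $c\not\equiv0\pmod p$ such that every residue of $\nabla h-c\,\nabla m_n$ is divisible by $p$.
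\end{definition}

The next theorem is the main step. It finds an imitation of the maximum inside any high-dimensional corner with small gradients, and uses no additional depth to do so.

\begin{theorem}\label{thm:extract}
Let $t,n\ge2$ be integers and let $p>t$ be a prime. Let $g:\bbR^d\to\bbR$ be an integer network with $L$ hidden layers and no biases. Suppose that all gradients of $g$ have $\ell_1$ norm at most $t/2$, and that some residue of $\nabla g$ is not divisible by $p$. If
\[
d>\bigl(9t(n+1)\bigr)^{t^t},
\]
then some integer network with $L$ hidden layers and no biases imitates $m_n$ modulo $p$.
\end{theorem}

The idea is to follow the supports of the spaces in a flag with nonzero residue. Each step adds at most $t$ coordinates. For a suitably extremal flag, the numbers of added coordinates never increase, and consecutive steps that add equally many can be interchanged. A long run of such steps contains many that act in the same way on the earlier coordinates. The differences between these steps span the edge directions of a simplex, and we show that the residues there are those of $m_n$.

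Shallow integer networks cannot imitate a large maximum.

\begin{lemma}\label{lem:arith}
Let $p$ be a prime and $n=p^L$. No integer network with $L$ hidden layers and no biases imitates $m_n$ modulo $p$.
\end{lemma}

This is the volume obstruction of \citet{Haase2023} and \citet{Averkov2025}. We need it under a hypothesis weaker than equality of functions, so we give a proof, using the description of volumes by piecewise polynomials due to \citet{Brion1996}. Lemma~\ref{lem:res}, Theorem~\ref{thm:extract} and Lemma~\ref{lem:arith} are proved in Appendix~\ref{app:proofs}.

To pass to a corner, write $D_yG(v)=\lim_{\delta\downarrow0}\bigl(G(y+\delta v)-G(y)\bigr)/\delta$. If $G$ is an integer network, then $D_yG$ is an integer network of the same depth without biases. Indeed, according to the sign of its input at $y$, each neuron becomes $0$, or $\relu(u)$, or $u=\relu(u)-\relu(-u)$, where $u$ is the derivative of its input.

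\begin{proof}[Proof of Theorem~\ref{thm:bump}]
Choose a prime $p$ with $t<p\le2t$. A nonzero gradient of $G$ is then nonzero modulo $p$. The closure of the set where $\nabla G\ne0$ is a nonempty finite union of full-dimensional polytopes inside $(-1,1)^d$. Let $y$ be a vertex of its convex hull, and put $g=D_yG$. The gradients of $g$ are gradients of $G$. The step function $\nabla g\bmod p$ is nonzero, and it is supported in the tangent cone of the hull at $y$, which contains no line. By Lemma~\ref{lem:res}(d) it has a nonzero residue.

Apply Theorem~\ref{thm:extract} and Lemma~\ref{lem:arith} with $n=p^L$. They give $d\le(9t(n+1))^{t^t}$. Finally,
\[
9t(n+1)\le9(2t)^{L+1}\le(2t)^{L+3}\le2^{t(L+3)}.\qedhere
\]
\end{proof}

\section{Analysis}

We comment briefly on other pooling operations and on robustness.

\subsection{Other pooling operations}

The proof of Theorem~\ref{thm:main} uses only that $F(0)$ is smaller than the minimum of $F$ on the faces $x_i=1$; any threshold between the two can replace $1/2$. Let $f$ be a continuous function whose minimum on these faces exceeds $f(0)$ by $\gamma>0$. Under the hypothesis of the theorem, every member of $\calN_d(L,Q,\Lambda)$ is then at uniform distance at least $\gamma/2$ from $f$. For example, $\ell_2$ pooling, $f(x)=\|x\|_2$, has $\gamma=1$.

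Order statistics are covered too. Fixing $j-1$ inputs to $1$ turns the $j$th largest input into the maximum of the other $d-j+1$. The substitution $F(x)\mapsto1-F(1-x_1,\dots,1-x_d)$ reverses the order. Neither operation increases $L$, $Q$ or $\Lambda$. So once $\log_2(d/2)>(L+5)t^{t+1}$, no order statistic is approximated better than by a constant. This includes the minimum and the median.

\subsection{Adversarial robustness}

A perturbation of $\ell_\infty$ size $\delta$ moves the output of max pooling by at most $\delta$. If a replacement is $\Lambda$-Lipschitz for $\ell_\infty$, then its gradients have $\ell_1$ norm at most $\Lambda$, and the proof of Theorem~\ref{thm:main} works with $t=2\lceil\Lambda Q^{L+1}\rceil$. At fixed depth and precision, every replacement with error below $1/2$ therefore amplifies some perturbation by a factor
\[
\Omega(\log\log d/\log\log\log d).
\]
No amount of width or training avoids this. It is a worst-case statement about one pooling block. It points in the same direction as the experiments of \citet{Matoba2022}, but it does not explain them quantitatively.

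The choice of norm matters. The two-layer integer networks behind \eqref{eq:steep} have gradients in $\{0,1\}^d$, so they are $1$-Lipschitz for $\ell_1$ perturbations.

\section{Conclusion}

We asked whether max pooling can be replaced by a ReLU block of unlimited width. It can be, to any accuracy, if the block may be deep, or finely quantized, or sensitive to its input. If it is none of these, then on large pools it does no better than a constant. For integer weights this extends the logarithmic depth lower bound of \citet{Haase2023}, up to a constant factor, from exact computation to every nontrivial approximation with a bounded Lipschitz constant.

We have not determined the exact trade-off between the three resources. At fixed depth and Lipschitz constant, $O(\log d)$ fractional bits per weight suffice by \eqref{eq:precise}, whereas we prove only that $\Omega(\log\log\log d)$ are needed. Our results also leave open whether the maximum can be computed exactly in constant depth and polynomial size with unrestricted real weights.

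\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

\begin{proof}
For \eqref{eq:deep}, use a tournament together with $\max(a,b)=\relu(a-b)+\relu(b)$, which holds for $b\ge0$.

For \eqref{eq:steep}, put $\eta=1/K$ and
\[
F(x)=\sum_{s=0}^{K-1}\min\Bigl(\eta,\ \sum_{j=1}^d\bigl(\relu(x_j-s\eta)-\relu(x_j-(s+1)\eta)\bigr)\Bigr).
\]
Since $\min(\eta,u)=\eta-\relu(\eta-u)$, this is an integer network with two hidden layers. Write $\mu=\MAX(x)$. The $s$th term is $\eta$ if $\mu\ge(s+1)\eta$, is $0$ if $\mu\le s\eta$, and otherwise lies between $\mu-s\eta$ and $\eta$. Thus $\mu\le F(x)\le\mu+\eta$. All gradients lie in $\{0,1\}^d$, so $F$ is $\sqrt d$-Lipschitz. Let $K\to\infty$.

For \eqref{eq:precise} we discretize log-sum-exp. Put $\ell=\lceil\log_2d\rceil$ and $\eta=1/(K\ell)$. Let $\phi$ interpolate linearly between the values $\phi(k\eta)=2^k\eta$ for integers $k\ge0$. Its $k$th piece has slope $2^k$, and
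\[
\phi(u+\eta)=2\phi(u),\qquad \eta\phi'\le\phi\le2\eta\phi'.
\]
Let $F(x)=\phi^{-1}\bigl(\sum_j\phi(x_j)\bigr)$. The sum lies between $\phi(\mu)$ and $2^\ell\phi(\mu)=\phi(\mu+1/K)$, so the error is at most $1/K$. Only the first $(K+1)\ell$ pieces of $\phi^{-1}$ are used. Hence $F$ is a network with two hidden layers and precision $2^{(K+1)\ell}$. Almost everywhere,
\[
\|\nabla F(x)\|_1=\frac{\sum_j\phi'(x_j)}{\phi'(F(x))}\le\frac{\phi(F(x))}{\eta\,\phi'(F(x))}\le2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:res}}

\begin{proof}
(a) For generic $v$ in the plane spanned by $b_i$ and $b_{i+1}$, and small $\delta>0$, put
\[
f(v)=\sum_{(\varepsilon_j)_{j\ne i,i+1}}\Bigl(\prod_{j\ne i,i+1}\varepsilon_j\Bigr)\,
\omega\Bigl(\delta^{d-i-1}v+\sum_{j\ne i,i+1}\varepsilon_j\delta^{d-j}b_j\Bigr).
\]
This function is locally constant off finitely many lines through the origin. Each choice of $N_i$ corresponds to a line $\bbR v$ of the plane, through $N_i^\perp=N_{i+1}^\perp+\bbR v$. If $(v,a)$ is a positively oriented basis of the plane, then the corresponding residue is
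\[
\bigl(f(v+\delta a)-f(v-\delta a)\bigr)+\bigl(f(-v-\delta a)-f(-v+\delta a)\bigr).
\]
This is the sum of the counterclockwise jumps of $f$ across the two rays of the line. The jumps around a full circle sum to zero.

(b) If no vector of $E$ lies in $N_i\setminus N_{i-1}$, then changing $\varepsilon_i$ in \eqref{eq:res} changes the sign of no inner product with a vector of $E$. The terms cancel in pairs.

(c) By continuity, the jump of $\nabla g$ across $N_1^\perp$ takes its values in $N_1\cap\bbZ^d$. The residue is a signed sum of such values.

(d) We use induction on the dimension. In dimension zero the residue is the value of $\omega$. In positive dimension $\omega$ is not constant, so its jump across some hyperplane $H$ is nonzero. That jump is supported in the intersection of the cone with $H$, and the induction hypothesis applies to it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:extract}}

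We need two preparations. The first turns the lower part of a flag into a flag for a function of fewer variables. For a set $J$ of coordinates, $v|_J$ denotes the restriction of a vector $v$ to $J$.

\begin{lemma}\label{lem:local}
Let $g:\bbR^d\to\bbR$ be an integer network with $L$ hidden layers and no biases. Fix the spaces $N_n,\dots,N_d$ of a flag, and a set $J$ of $n$ coordinates such that $v\mapsto v|_J$ is a bijection from $N_n$ to $\bbR^J$. There is an integer network $h:\bbR^J\to\bbR$, with $L$ hidden layers and no biases, with the following property. For every flag $N$ containing the fixed spaces, the residue of $\nabla h$ along $(N_i|_J)_{i\le n}$ is $\pm(\res_N\nabla g)|_J$.
\end{lemma}

\begin{proof}
Fix $b_{n+1},\dots,b_d$, and let $h$ be the restriction to the coordinate subspace $\bbR^J$ of
\[
\sum_{\varepsilon_{n+1},\dots,\varepsilon_d}\varepsilon_{n+1}\cdots\varepsilon_d\;
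D_{\varepsilon_{n+1}b_{n+1}}\cdots D_{\varepsilon_db_d}\,g .
\]
Directional derivatives, signed sums and restriction all preserve the class of networks in question. At a generic $v$, the gradient of the iterated derivative is $\nabla g\bigl(\delta^{d-n}v+\sum_{i>n}\varepsilon_i\delta^{d-i}b_i\bigr)$. It depends only on the signs of finitely many products $w\cdot v$ with $0\ne w\in N_n$, and none of these vanishes identically on $\bbR^J$. Since $\bbR^J$ is a complement of $N_n^\perp$, we may choose $b_1,\dots,b_n$ in $\bbR^J$ for each $N$. The claim now follows from \eqref{eq:res}.
\end{proof}

The second recognizes $m_n$ from the flags that carry its residues. Put $e_0=0$ and $x_0=0$. A flag of $\bbR^n$ is a \emph{simplex flag} if there is an ordering $a_0,\dots,a_n$ of $\{0,\dots,n\}$ such that $N_i=\spn\{e_{a_1}-e_{a_0},\dots,e_{a_i}-e_{a_0}\}$ for all $i$.

\begin{lemma}\label{lem:recognize}
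Let $h$ be an integral function on $\bbR^n$. Suppose that $\nabla h\bmod p$ has a nonzero residue, and has nonzero residues only along simplex flags. Then $h$ imitates $m_n$ modulo $p$.
\end{lemma}

\begin{proof}
We first compute the residues of $\nabla m_n$. Its first jump is nonzero only across a hyperplane $x_{a_0}=x_{a_1}$. By induction, a nonzero $i$th jump lives on a subspace $x_{a_0}=\dots=x_{a_i}$. There it equals $\pm(e_{a_1}-e_{a_0})$ times the indicator that the common value exceeds all the other $x_a$. So the residue is $\pm(e_{a_1}-e_{a_0})$ along a simplex flag, and zero along every other flag.

Take a simplex flag along which $\nabla h\bmod p$ has a nonzero residue. By Lemma~\ref{lem:res}(c), there is $c\not\equiv0$ such that $\omega=(\nabla h-c\nabla m_n)\bmod p$ has residue zero along it. We propagate this zero using Lemma~\ref{lem:res}(a), in which only simplex flags contribute. For $i\ge2$ the relation involves just two simplex flags, which differ by interchanging $a_i$ and $a_{i+1}$. For $i=1$ it has the form
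\[
\kappa(e_{a_0}-e_{a_1})+\kappa'(e_{a_1}-e_{a_2})+\kappa''(e_{a_2}-e_{a_0})\equiv0\pmod p,
\]
which forces $\kappa\equiv\kappa'\equiv\kappa''$. In both cases, if one residue in the relation vanishes then all do. Adjacent transpositions connect all orderings, so every residue of $\omega$ vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extract}]
Let $\calF$ be the nonempty set of flags along which $\nabla g\bmod p$ has a nonzero residue. Call a nonzero integer vector \emph{short} if its $\ell_1$ norm is at most $t$. The difference of two distinct gradients of $g$ is short, so $\nabla g$ is locally constant off the hyperplanes with short normals. Lemma~\ref{lem:res} gives three properties of every $N\in\calF$.
\begin{enumerate}
\item[(F1)] For $0<i<d$, some flag of $\calF$ differs from $N$ in $N_i$ and nowhere else.
\item[(F2)] Each $N_i$ is spanned by $N_{i-1}$ and one short vector.
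\item[(F3)] The vector $\res_N\nabla g$ lies in $N_1$ and is nonzero modulo $p$ in every coordinate of $\supp N_1$.
\end{enumerate}
For (F3), note that the residue is an integer multiple of the primitive vector spanning $N_1$, whose entries have magnitude at most $t<p$.

We will twice use the following consequence of (F1). Fix the spaces $N_r,\dots,N_d$ of a flag in $\calF$, and consider all flags of $\calF$ that contain them. Call their $(r-1)$-dimensional spaces \emph{facets}.
\begin{enumerate}
\item[(F4)] In each of these flags, every $N_i$ with $i<r$ is an intersection of facets.
\end{enumerate}
This follows by downward induction on $i$, because $N_{i-1}=N_i\cap N_i'$, where $N_i'$ is the other space provided by (F1).

\medskip\noindent\emph{Step 1: spaces that are determined by their supports.}
Let $k$ be the least index such that, for some flag of $\calF$, the support of $N_k$ contains all $d$ coordinates. By (F2), $d\le tk$. Fix such a flag, put $U=N_k$, and let $\calF'$ consist of the flags of $\calF$ that agree with it from index $k$ on. For a set $S$ of coordinates, let $U[S]$ be the space of vectors in $U$ that vanish outside $S$.

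By the minimality of $k$, each facet misses some coordinate $j$, and so equals $\{v\in U:v_j=0\}$. By (F4), every flag of $\calF'$ therefore satisfies
\begin{equation}\label{eq:closed}
N_i=U[S_i]\quad\text{for }i\le k,\qquad\text{where }S_i=\supp N_i .
\end{equation}
The \emph{blocks} $P_i=S_i\setminus S_{i-1}$, for $1\le i\le k$, are nonempty by \eqref{eq:closed} and have size at most $t$ by (F2). Since $N_{i-1}$ vanishes on $P_i$ and has codimension one in $N_i$, every vector of $N_i\setminus N_{i-1}$ is nonzero in every coordinate of $P_i$.

\medskip\noindent\emph{Step 2: blocks that can be reordered.}
Choose a flag in $\calF'$ for which $(|P_1|,\dots,|P_k|)$ is lexicographically largest. For $0<i<k$, replace $N_i$ by a space $N_i'$ as in (F1), and call the two new blocks $P_i'$ and $P_{i+1}'$. The space $N_i'$ contains a vector of $N_{i+1}\setminus N_i$, so $P_i'\supseteq P_{i+1}$. By maximality,
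\[
|P_i|\ge|P_i'|\ge|P_{i+1}|.
\]
Thus the block sizes never increase, and they form at most $t$ runs of equal size. If $|P_i|=|P_{i+1}|$, then $P_i'=P_{i+1}$ and $P_{i+1}'=P_i$, and the new flag is again lexicographically largest. Repeating this, we see that every reordering of the blocks within a run is realized by a flag of $\calF'$.

\medskip\noindent\emph{Step 3: many blocks of the same kind.}
We claim that some run, preceded by $a$ blocks in all, has length at least $(n+1)(2ta+3)^t$. Suppose not. Let $a_j$ be the number of blocks in the first $j$ runs, and put $y_j=2ta_j+3$ and $R=3t(n+1)$. Then
\[
y_j\le y_{j-1}+2t(n+1)y_{j-1}^t\le R\,y_{j-1}^t,\qquad\text{so}\qquad Ry_j\le(Ry_{j-1})^t .
\]
There are at most $t$ runs and $y_0=3$. Hence $d\le tk\le(3R)^{t^t}$, contrary to the hypothesis.

Take such a run and put $C=S_a$, so that $|C|\le ta$. Any block $P$ of the run can be moved to its front. By (F2) there is then a short vector $w_P\in U[C\cup P]$ that is nonzero throughout $P$. Choose a coordinate $j_P\in P$. The pair $(w_P|_C,(w_P)_{j_P})$ is an integer vector with $|C|+1$ entries and $\ell_1$ norm at most $t$. It is a sum of $t$ vectors, each zero or a signed coordinate vector, so it takes at most $(2|C|+3)^t$ values.

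Hence $n+1$ blocks of the run give the same value. Call them $B_0,\dots,B_n$, with vectors $w_0,\dots,w_n$ and chosen coordinates $j_0,\dots,j_n$. The $w_i$ agree on $C$, and all the entries $(w_i)_{j_i}$ equal the same number $\nu\ne0$. Move these blocks to the front of the run. By \eqref{eq:closed} and a dimension count, the resulting flag contains
\[
M=N_{a+n+1}=N_a\oplus\spn\{w_0,\dots,w_n\}.
\]
For $v\in M$, let $\alpha_i(v)$ be the coefficient of $w_i$ in $v$. On $M$, each coordinate in $B_i$ is a nonzero multiple of $\alpha_i$. The subspace
\[
W=\spn\{w_1-w_0,\dots,w_n-w_0\}\subset M
\]
has dimension $n$ and vanishes on $C$.

\medskip\noindent\emph{Step 4: removing the earlier coordinates.}
Let $r$ be the least index such that some flag of $\calF'$ has $W\subseteq N_r\subseteq M$. Fix such a flag, and let $\calF''\subseteq\calF'$ consist of the flags of $\calF$ that agree with it from index $r$ on. By \eqref{eq:closed}, each facet now has the form $\{v\in N_r:v_j=0\}$ with $j\in\supp M$. If $j$ were in $C$, the facet would contain $W$, contradicting the minimality of $r$. So each facet is cut out of $N_r$ by an equation $\alpha_i=0$.

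By (F4), every space below $N_r$ in a flag of $\calF''$ is cut out by several such equations. This includes $N_0=0$, so the map $\alpha=(\alpha_0,\dots,\alpha_n)$ is injective on $N_r$. Hence $r=n$ or $r=n+1$.

Suppose that $r=n+1$. Take a flag in $\calF''$. The image of its space $N_2$ under $\alpha$ is a coordinate plane, with axes $i$ and $i'$, say. When we vary $N_1$ inside $N_2$, only the two lines corresponding to these axes can give flags of $\calF$. By (F1) both do, and by Lemma~\ref{lem:res}(a) their residues, suitably signed, sum to zero modulo $p$. But by (F3) the first residue is nonzero modulo $p$ in coordinate $j_i$, while the second is zero there. This contradiction shows that $r=n$ and $N_n=W$.

\medskip\noindent\emph{Step 5: the maximum.}
Put $J=\{j_1,\dots,j_n\}$ and identify $\bbR^J$ with $\bbR^n$. Restriction to $J$ sends $w_i-w_0$ to $\nu e_i$, so it is a bijection from $W$ to $\bbR^n$. Let $h$ be the network given by Lemma~\ref{lem:local}. Every flag of $\bbR^n$ is the restriction of a unique flag through the fixed spaces $N_n,\dots,N_d$.

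For $A\subseteq\{0,\dots,n\}$, restriction sends $\{v\in W:\alpha_i(v)=0\text{ for }i\notin A\}$ to $\spn\{e_i-e_{i'}:i,i'\in A\}$. So the flags of $\calF''$ restrict to simplex flags, and $\nabla h\bmod p$ has nonzero residues only along simplex flags. For a flag of $\calF''$, the support of $N_1$ meets $J$, so by (F3) the corresponding residue of $\nabla h\bmod p$ is nonzero. By Lemma~\ref{lem:recognize}, $h$ imitates $m_n$ modulo $p$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:arith}}

We use two standard facts about rational polyhedral cones in $\bbR^n$.

First, there is an additive map $I$ from integer-valued step functions to $\bbQ(x_1,\dots,x_n)$ such that $I(\chi_\sigma)=0$ if the cone $\sigma$ contains a line, and
\[
I(\chi_\sigma)=\frac{|\det(w_1,\dots,w_n)|}{\prod_i(w_i\cdot x)}
\qquad\text{if }\sigma=\{v:w_i\cdot v\ge0\text{ for all }i\}
\]
with linearly independent integer vectors $w_1,\dots,w_n$. This map is polarity of cones followed by the exponential valuation of Lawrence and Khovanskii--Pukhlikov \citep[Chapters 5 and 8]{Barvinok2008}.

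Second, every complete rational fan has a \emph{unimodular} refinement, in which each maximal cone has the form above with $w_1,\dots,w_n$ a basis of $\bbZ^n$ \citep[Section 2.6]{Fulton1993}.

\begin{proof}[Proof of Lemma~\ref{lem:arith}]
Let $\calR$ be the ring of step functions on $\bbR^n$ with values in $\bbZ[x]=\bbZ[x_1,\dots,x_n]$. We regard an integral function as the element of $\calR$ that assigns to each chamber its linear piece there. Extend $I$ to $\calR$ by $\bbZ[x]$-linearity. A unimodular refinement shows that each value of $I$ is an integer polynomial divided by a product of primitive linear forms. It can therefore be reduced modulo $p$. Call the reduced map $\bar I$; it vanishes on $p\calR$. We evaluate $\bar I(h^n)$ in two ways.

\medskip\noindent\emph{If $h$ is an integer network with $L$ hidden layers and no biases, then $\bar I(h^n)=0$.}
Let $\calJ_j$ be the $\bbZ[x]$-span of all products of at most $j$ integral functions, so that $\calJ_0=\bbZ[x]$. We show by induction on $\ell$ that every integer network $u$ with $\ell$ hidden layers and no biases satisfies
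\begin{equation}\label{eq:frob}
u^{p^\ell}\in\calJ_{p^\ell-1}+p\calR .
\end{equation}
For $\ell=0$, the function $u$ is linear and lies in $\calJ_0$. For $\ell\ge1$, write $u=\sum_ac_ar_a$, where the $c_a$ are integers, $r_a=\relu(u_a)$, and each $u_a$ has $\ell-1$ hidden layers. Put $q=p^\ell$. On each chamber $r_a$ is either $0$ or $u_a$. So, modulo $p\calR$,
\[
u^q\equiv\sum_ac_ar_a^q=\sum_ac_a\,r_a^{\,q-q/p}\,u_a^{\,q/p}.
\]
The induction hypothesis, applied to each $u_a$, gives \eqref{eq:frob}.

It remains to see that $I$ vanishes on $\calJ_{n-1}$. Let $\phi$ be a product of $j<n$ integral functions. Take a complete unimodular fan on whose cones these functions are linear. Then
\[
I(\phi)=\sum_\sigma\frac{\phi_\sigma(x)}{\prod_i(w_{\sigma,i}\cdot x)},
\]
where $\sigma$ ranges over the maximal cones. The terms with a given factor $\pm w\cdot x$ in the denominator come in pairs, from cones that share a facet in $w^\perp$. In such a pair the two factors have opposite signs. On $w^\perp$ the remaining factors agree, because they restrict to the basis dual to the primitive generators of the facet. The numerators agree on $w^\perp$ by continuity. So the poles cancel, and $I(\phi)$ is a polynomial. It is homogeneous of degree $j-n<0$, and hence zero.

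\medskip\noindent\emph{If $h$ imitates $m_n$ with constant $c$, then $\bar I(h^n)=c$.}
We claim that an integer-valued step function $\omega$ whose residues are all divisible by $p$ can be written as $p$ times an integer-valued step function, plus a sum of integer-valued step functions that are each invariant along some line.

In dimension zero this is clear. In positive dimension, choose a rational vector $b$ that lies on none of the finitely many hyperplanes $H$ defining $\omega$. Let $\pi_H$ be the projection onto $H$ along $b$, and let $H^+$ be the side of $H$ containing $b$. Adding up the jumps along the line through a generic point $y$ in direction $b$ gives
\[
\omega(y)=\lim_{s\to\infty}\omega(y-sb)+\sum_H\chi_{H^+}(y)\,(\partial_H\omega)(\pi_Hy).
\]
The first term is invariant along $b$. The residues of $\partial_H\omega$ are residues of $\omega$, so the induction hypothesis applies to it. A summand of $\partial_H\omega$ that is invariant along a line in $H$ contributes a function invariant along the same line. This proves the claim.

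A step function invariant along a line is an integer combination of indicators of cones containing that line. So $\bar I(\omega)=0$ for every $\omega$ as in the claim. Applying this to each coordinate of $\nabla h-c\nabla m_n$ gives $\bar I((\nabla h)_j)=c\,\bar I((\nabla m_n)_j)$ for all $j$.

Since $n$ is a power of $p$, every integral function $f$ satisfies $f^n\equiv\sum_jx_j^n(\nabla f)_j$ modulo $p\calR$. Therefore $\bar I(h^n)=c\,\bar I(m_n^n)$. Finally, by Lagrange interpolation,
\[
I(m_n^n)=\sum_{j=1}^n\frac{x_j^n}{x_j\prod_{i\ne j}(x_j-x_i)}=1,
\]
where the product ranges over $1\le i\le n$. Thus $\bar I(h^n)=c\ne0$, and no function $h$ has both properties.
\end{proof}

\end{document}
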